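\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sz}{\mathcal{S}_0}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\title{The Exact Worst-Case Cost of Universality in Sequential Changepoint Detection of Quantum Observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much detection delay is lost when a quantum measurement device does not know which observables a changepoint detector will monitor. The cost of universality is the ratio of this delay to the delay attainable with known observables, in the limit of rare false alarms and in the worst case over observables. We determine it exactly for two classes of schemes: devices that repeat one measurement, under an average run length constraint, and adaptive devices, under the stronger false-alarm constraint that e-detectors satisfy. For joint measurements on blocks of $k$ systems of dimension $N$, the cost is $kp_1/\E[\lambda_N]$. Here $p_1$ is the largest eigenvalue of the post-change state and $\lambda_N$ is the last row of the Young diagram sampled from $k$ copies of it. With unlimited quantum memory, the cost is the condition number of the post-change state. It is infinite when $k<N$, which covers classical shadows with any detector, and it is at least $2^N$ when $k\le N^2/(2e)$. Keyl's measurement, repeated without adaptation, attains the optimal cost for all post-change states at once.
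\end{abstract}

\section{Introduction}
\subsection{Motivation}
Zecchin, Simeone and Ramdas \cite{zsr} consider a stream of $d$-qubit states in which a change occurs when the mean of some monitored observable becomes positive. Their measurement device is \emph{universal}: it must act without knowing the observables, which are given only to a classical detector. Their protocol, eSCD, feeds classical shadows \cite{hkp} to e-detectors \cite{srr}. Its delay is analyzed relative to the best betting strategy on the same shadows, and it is compared numerically with a scheme that measures the observables directly.

This leaves open how much of the gap to direct measurement is unavoidable. A better device could adapt to past outcomes or measure many systems jointly, and a better detector could use the full likelihood. We ask for the smallest factor $C$ such that one device keeps the asymptotic delay within $C$ times the observable-aware optimum for \emph{every} set of observables.

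There is a reason to hope that $C=1$ with enough quantum memory. If the pre-change state is known, not knowing the post-change state costs nothing to first order \cite{hayashi,fhc,grootveld}. We show that not knowing the pre-change set behaves differently. Under the false-alarm constraints of Section~\ref{sec:problem}, $C=1$ only when the post-change state is maximally mixed, even if the device is told that state.

\subsection{Related Work}
For known pre- and post-change states, Fanizza, Hirche and Calsamiglia \cite{fhc} showed that the optimal delay is governed by the quantum relative entropy. Their scheme uses a measurement of Hayashi \cite{hayashi} that depends only on the pre-change state, and unknown post-change states are treated further in \cite{grootveld}. The regret caused by an unknown alternative in sequential quantum tests is studied in \cite{learn}. In these works the device may depend on the null hypothesis. On the classical side, \cite{ram} finds the optimal delay for a change in a bounded mean. Our passage from detectors to tests follows Lorden \cite{lorden} and Lai \cite{lai}.

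Measurements that serve many targets at once have been studied through the Fisher information, in metrology \cite{zhu,zhouchen} and in high-precision shadow tomography \cite{cgz}. Those results concern nearby states, whereas the changes considered here can have any size.

The measurement we use is due to Keyl \cite{keyl}, who computed its large-deviation rate for state estimation. This rate is optimal among covariant estimation schemes \cite{gmpw}. Related operational results appear in composite hypothesis testing \cite{hf} and in testing with covariant measurements \cite{hc}. Our optimality statement compares the information in the outcomes with the quantum relative entropy. It holds at every finite block length and against all measurements, covariant or not. That a Young diagram with $N$ rows certifies full rank is familiar from spectrum testing \cite{owtest}. To our knowledge, the exact ratio in Theorem~\ref{th:info} and its consequences for detection are new.

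\subsection{Contributions}
Let $N=2^d$, and let $p_1\ge\dots\ge p_N$ be the eigenvalues of the post-change state.
\begin{itemize}
\item \textbf{A sharp information inequality:} The largest fraction of the relative entropy that one $k$-copy measurement retains against all pre-change states is $\E[\lambda_N]/(kp_1)$. Keyl's measurement attains it (Theorem~\ref{th:info}).
\item \textbf{An optimal universal scheme:} Keyl's measurement followed by an e-detector has asymptotic delay at most $kp_1/\E[\lambda_N]$ times the quantum limit, for every set of observables. With growing blocks the factor is $p_1/p_N$ (Theorem~\ref{th:upper}).
\item \textbf{A matching lower bound:} Neither factor can be improved, already for a single shifted rank-one projector (Theorem~\ref{th:lower}). This holds under the average run length (ARL) constraint for devices that repeat one measurement, and under the false-alarm guarantee of e-detectors for adaptive devices.
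\item \textbf{Block length thresholds:} In the same setting, a finite cost requires $k\ge2^d$. For well-conditioned states, blocks of order $4^d$ are necessary and sufficient for a cost independent of $d$ (Corollary~\ref{cor:blocks}).
\end{itemize}
Section~\ref{sec:problem} defines the cost, Section~\ref{sec:main} gives the scheme and the results, and Section~\ref{sec:examples} evaluates the formula. Section~\ref{sec:conclusion} lists open questions. The main proofs are in the appendices.

\section{Problem Definition}
\label{sec:problem}
\subsection{Sequential Changepoint Detection}
\hspace{\parindent}\emph{1) Changepoint Model:} As in \cite{zsr}, Hermitian observables $O_1,\dots,O_n$ on $\mathbb C^N$ define the set of states
\[
\Sz=\{\sigma:\ \Tr(\sigma O_i)\le0\ \text{for all } i\}.
\]
Independent systems arrive in a fixed unknown state $\sigma\in\Sz$ at times $t<\nu$, and in a fixed unknown state $\rho\notin\Sz$ at times $t\ge\nu$. We assume throughout that $\Sz$ contains an invertible state. The dimension $N\ge2$ need not be a power of two.

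\emph{2) Universal Measurement Device:} A device of \emph{block length} $k<\infty$ applies a POVM to the latest $k$ systems at times $k,2k,\dots$, and it may choose this POVM from earlier outcomes. Random settings count as part of the outcome. The model of \cite{zsr} is $k=1$. We write $k=\infty$ for an arbitrary device with quantum memory. For it we use only that the history $H^t$ of outcomes up to time $t$ results from a POVM on the first $t$ systems.

A device is \emph{stationary} if it repeats one POVM on blocks of equal length, as classical shadows do. Devices may depend on the false-alarm level $\alpha$, but not on the observables.

\emph{3) Detection:} The detector knows the observables and raises an alarm at a stopping time $T$ of the history. For a device that works in blocks, alarms are raised at the ends of blocks.

\emph{4) Performance Measures:} We use Lorden's delay
\[
\tau^*(\rho)=\sup_{\sigma\in\Sz,\ \nu\ge1}\esssup\ \E_{\sigma,\nu,\rho}\big[[T-\nu+1]_+\,\big|\,H^{\nu-1}\big].
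\]
A single subscript, as in $\E_\sigma$, means that all systems are in that state. We consider two false-alarm constraints:
\begin{align}
\E_\sigma[T]&\ge1/\alpha &&\text{for all }\sigma\in\Sz,\label{eq:arl}\\
\Pb_\sigma[T\le t]&\le\alpha t &&\text{for all }\sigma\in\Sz,\ t\ge1.\label{eq:pfa}
\end{align}
The first is the ARL constraint. The second implies $\E_\sigma[T]\ge1/(2\alpha)$ and also limits early alarms. An e-detector with threshold $1/\alpha$ satisfies both (see Appendix~\ref{app:upper}).

A scheme is \emph{admissible} if it satisfies \eqref{eq:pfa}, or if its device is stationary and it satisfies \eqref{eq:arl}. We claim no lower bound for non-stationary devices under \eqref{eq:arl} alone. That constraint tolerates early false alarms, during which an adaptive device could learn $\sigma$.

\subsection{The Cost of Universality}
Let $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$ and
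\[
J(\rho)=\min_{\sigma\in\Sz}D(\rho\|\sigma)\in(0,\infty).
\]
By \cite[Theorem 2]{fhc}, any strategy with ARL at least $1/\alpha$ for a known pair $(\sigma,\rho)$ has delay at least $(1-o(1))\log(1/\alpha)/D(\rho\|\sigma)$. Thus $\log(1/\alpha)/J(\rho)$ is a limit even for devices that know the observables. We define
\begin{equation}\label{eq:cost}
C_k(\rho)=\inf_{\substack{\text{devices of}\\ \text{block length }k}}\ \sup_{\substack{\text{observables}\\ \text{with }\rho\notin\Sz}}\ \inf_{\substack{\text{admissible}\\ \text{detectors}}}\ \limsup_{\alpha\to0^+}\frac{J(\rho)\,\tau^*(\rho)}{\log(1/\alpha)},
\end{equation}
where devices and detectors are families indexed by $\alpha$. The device in \eqref{eq:cost} may depend on $\rho$, although the optimal one will not.

\section{Optimal Universal Changepoint Detection via Collective Measurements}
\label{sec:main}
\subsection{Measurement Policy Based on Schur--Weyl Duality}
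On $h$ systems, Schur--Weyl duality gives
\[
(\mathbb C^N)^{\otimes h}=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda,\qquad
X^{\otimes h}=\bigoplus_\lambda\pi_\lambda(X)\otimes I .
\]
The sum is over Young diagrams $\lambda_1\ge\dots\ge\lambda_N\ge0$ with $h$ boxes, and $\pi_\lambda$ is the irreducible representation with highest weight $\lambda$. Let $P_\lambda$ project onto the $\lambda$-th summand. The central quantity is the normalized mean length of the last row,
\begin{equation}
\ell_h(\rho)=\frac{\E_\rho[\lambda_N]}{h}=\frac1h\sum_\lambda\lambda_N\Tr(P_\lambda\rho^{\otimes h}),\qquad \ell_\infty(\rho)=p_N .
\end{equation}
As $h\to\infty$, $\lambda_N/h\to p_N$ in probability \cite{kw}, so $\ell_h\to\ell_\infty$. A diagram has positive probability exactly when it has at most $\operatorname{rank}\rho$ nonzero rows. Hence $\ell_h(\rho)>0$ if and only if $h\ge N$ and $\rho$ is invertible.

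Keyl's measurement \cite{keyl} has outcomes $Y=(\lambda,U)$, with $U$ unitary, and POVM elements
\[
\dim\mathcal Q_\lambda\ \pi_\lambda(U)\ket{v_\lambda}\bra{v_\lambda}\pi_\lambda(U)^\dagger\otimes I\ \mathrm dU,
\]
where $v_\lambda$ is a unit highest weight vector and $\mathrm dU$ is Haar measure. Write $X_{[i]}$ for the leading $i\times i$ block of $X$, and set $\lambda_{N+1}=0$. The outcome density under $\sigma^{\otimes h}$ is
\begin{equation}\label{eq:density}
q_\sigma(\lambda,U)=\dim\mathcal Q_\lambda\,\dim\mathcal P_\lambda\prod_{i=1}^N\big(\det(U^\dagger\sigma U)_{[i]}\big)^{\lambda_i-\lambda_{i+1}} .
\end{equation}
Our device repeats this measurement, with $h=k$ if $k<\infty$ and $h=\lceil\sqrt{\log(1/\alpha)}\rceil$ if $k=\infty$.

\subsection{Detection: Likelihood-based Decision Rule}
Let $Y^1,Y^2,\dots$ be the block outcomes. Fix a dense sequence $\xi_1,\xi_2,\dots$ of invertible states and weights $w_i>0$ that sum to one. Combining universal inference \cite{wrb} with the Shiryaev--Roberts e-detector \cite{srr}, we set
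\begin{equation}\label{eq:detector}
E^{j:b}=\sum_{i}w_i\inf_{\sigma\in\Sz}\prod_{l=j}^b\frac{q_{\xi_i}(Y^l)}{q_\sigma(Y^l)},\qquad
T=h\cdot\inf\Big\{b:\ \sum_{j=1}^bE^{j:b}\ge\frac1\alpha\Big\}.
\end{equation}

\subsection{Theoretical Guarantees}
\subsubsection{Information Retained by One Measurement}
For a POVM $\mathcal M$ on $k$ systems, let $D_{\mathcal M}(\rho\|\sigma)$ be the Kullback--Leibler divergence between its outcome laws under $\rho^{\otimes k}$ and $\sigma^{\otimes k}$.

\begin{theorem}[Information Inequality]\label{th:info}
For every state $\rho$ and every finite $k\ge1$,
\[
\max_{\mathcal M}\ \inf_{\sigma}\ \frac{D_{\mathcal M}(\rho\|\sigma)}{k\,D(\rho\|\sigma)}=\frac{\ell_k(\rho)}{p_1},
\]
where $\sigma\ne\rho$ ranges over invertible states. Keyl's measurement attains the maximum for every $\rho$.
\end{theorem}

The proof is in Appendices~\ref{app:keyl} and~\ref{app:lr}. The last row appears for the following reason. Let $\sigma$ give a small weight $\varepsilon$ to a direction $\phi$ near the top eigenvector of $\rho$. Measuring along $\phi$ yields about $p_1\log(1/\varepsilon)$ nats per copy. To gain information of this order for most such $\phi$, a fixed measurement needs outcomes that are impossible for all singular states. The probability of such an outcome is divisible by a power of $\det\sigma$, and in the $\lambda$-th summand that power is exactly $\lambda_N$.

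\subsubsection{False-Alarm Control and Efficiency}
\begin{theorem}[Efficiency Guarantee]\label{th:upper}
Let $1\le k\le\infty$. For every set of observables, the stationary scheme \eqref{eq:detector} satisfies \eqref{eq:arl} and \eqref{eq:pfa}. For every $\rho\notin\Sz$ with $\ell_k(\rho)>0$,
\[
\limsup_{\alpha\to0^+}\frac{\tau^*(\rho)}{\log(1/\alpha)}\le\frac{p_1}{\ell_k(\rho)}\cdot\frac1{J(\rho)} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\subsubsection{Lower Bound}
Let $\kl(p,\varepsilon)$ be the divergence between Bernoulli laws with means $p$ and $\varepsilon$. For $\eta\in(0,1/2)$, put
\[
A_\eta=2\log\big(8eN^2\eta^{1-N}\big).
\]

\begin{theorem}[Lower Bound]\label{th:lower}
Fix $1\le k\le\infty$, a state $\rho$, and a family of devices of block length $k$, which may depend on $\rho$ and $\alpha$. Let $\eta\in(0,1/2)$ and $0<\varepsilon\le\exp(-A_\eta/\eta^2)$. There is a unit vector $\phi$, with $p=\bra\phi\rho\ket\phi>\varepsilon$, such that for the single observable $O=\ket\phi\bra\phi-\varepsilon I$ every admissible family of detectors satisfies
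\[
\limsup_{\alpha\to0^+}\frac{\tau^*(\rho)}{\log(1/\alpha)}\ge\frac{(1-2\eta)^2p_1}{\ell_k(\rho)+2\eta}\cdot\frac1{\kl(p,\varepsilon)} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The threshold $\varepsilon$ depends on neither $k$ nor $\alpha$. This is what allows the theorem to cover devices that measure the entire detection window jointly.

For the observable in Theorem~\ref{th:lower}, data processing gives $J(\rho)\ge\kl(p,\varepsilon)$. Letting $\eta\to0$ and using Theorem~\ref{th:upper} gives the main result.

\begin{corollary}[Exact Cost of Universality]\label{cor:cost}
For every state $\rho$, with division by zero read as $+\infty$, the cost \eqref{eq:cost} over admissible schemes is
\[
C_k(\rho)=\frac{k\,p_1}{\E_\rho[\lambda_N]}\quad(k<\infty),\qquad\qquad C_\infty(\rho)=\frac{p_1}{p_N}.
\]
\end{corollary}

The cost does not come from an overly strong benchmark. For the observable in Theorem~\ref{th:lower}, measuring $O$ on each copy gives Bernoulli data, for which the delay $(1+o(1))\log(1/\alpha)/\kl(p,\varepsilon)$ is attainable \cite{lorden,ram}. This is the matched measurement of \cite{zsr}. Corollary~\ref{cor:cost} therefore remains true if $\log(1/\alpha)/J(\rho)$ is replaced by the best delay of an observable-aware scheme, with or without quantum memory.

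\section{Examples}
\label{sec:examples}
\subsection{Classical Shadows}
Local and joint Clifford shadows are stationary devices with $k=1$, and $\ell_1=0$. Hence, for every post-change state and every constant $c$, there is an observable for which the asymptotic delay exceeds $c$ times that of the matched measurement. This holds for every detector that satisfies \eqref{eq:arl}, and it already occurs on one qubit. Changing the bets, the estimator or the unitary ensemble of eSCD cannot remove it.

Joint measurements do remove it when $\rho$ is invertible. For a qubit, two copies give $\lambda_2=1$ with the singlet probability $p_1p_2$, so $C_2(\rho)=2/p_2$. For $\rho=I/2$ the costs are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$k$&$1$&$2$&$3$&$4$&$\infty$\\\hline
$C_k(I/2)$&$\infty$&$4$&$3$&$32/13$&$1$
\end{tabular}
\end{center}

\subsection{Short vs.\ Long Blocks}
\begin{corollary}[Block Length]\label{cor:blocks}
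The cost $C_k(\rho)$ is finite if and only if $k\ge N$ and $\rho$ is invertible. In that case let $\kappa=p_1/p_N$. For finite $k$,
\begin{align}
C_k(\rho)&\ge\max\Big\{\kappa,\ \Big(\frac{N^2}{ek}\Big)^N\Big\},\label{eq:short}\\
C_k(\rho)&\le\frac{\kappa}{1-2\sqrt{N/(kp_N)}}\qquad\text{if }k>4N/p_N.\label{eq:long}
\end{align}
In particular, $C_k(\rho)\ge2^N$ for $k\le N^2/(2e)$, and $C_k(\rho)\le2\kappa$ for $k\ge16\kappa N^2$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:blocks}.\end{proof}

For well-conditioned states of $d$ qubits, the cost thus falls from doubly exponential in $d$ to a constant as $k$ changes by a constant factor around $4^d$. No quantum memory lowers it below $\kappa$. For a Gibbs state at inverse temperature $\beta$ whose Hamiltonian has spectral width $\Delta$, this floor is $e^{\beta\Delta}$.

\section{Conclusion}
\label{sec:conclusion}
For admissible schemes, the worst-case cost of hiding the observables from the device is $kp_1/\E[\lambda_N]$ at block length $k$, and it is the condition number with unlimited memory. A stationary device attains both values, so adaptivity does not reduce this cost.

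Several questions remain. The hard observables have thresholds close to the edge of their spectrum, so restricted classes such as Pauli strings may have a smaller cost. Our results are first order in $\log(1/\alpha)$ at fixed dimension, and we do not bound the computation needed by \eqref{eq:detector}. The false-alarm guarantee in Theorem~\ref{th:upper} is for a fixed pre-change state, and we have not extended it to the time-varying states covered in \cite{zsr}. Finally, block length differs from the number of memory qubits, and we do not know the cost for a small memory that is kept indefinitely.

\appendix
\section{Proof of Theorem \ref{th:info}: Keyl's Measurement}
\label{app:keyl}
We compare both divergences with the log-determinant divergence. For positive definite matrices of equal size, it is
\[
B(\sigma,\xi)=\Tr\big(\xi^{-1}(\sigma-\xi)\big)-\log\det\sigma+\log\det\xi=\Tr(M-I-\log M)\ge0,
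\]
where $M=\xi^{-1/2}\sigma\xi^{-1/2}$.

\begin{lemma}\label{lem:logdet}
For invertible states $\rho$ and $\sigma$, we have $D(\rho\|\sigma)\le p_1B(\sigma,\rho)$.
\end{lemma}
\begin{proof}
Let $M=\rho^{-1/2}\sigma\rho^{-1/2}$. The Hiai--Petz inequality \cite{hp} states that
\[
D(\rho\|\sigma)\le\Tr\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2})=-\Tr\rho\log M .
\]
Since $\Tr\rho M=1$, the right side equals $\Tr\rho(M-I-\log M)$. Now use $M-I-\log M\succeq0$ and $\rho\preceq p_1I$.
\end{proof}

For an invertible state $\xi$ and an outcome $Y=(\lambda,U)$ on $h$ systems, the gradient of $\log q_\xi(Y)$ with respect to $\xi$ is
\[
G_\xi(Y)=\sum_{i=1}^N(\lambda_i-\lambda_{i+1})\,U\Big[\big((U^\dagger\xi U)_{[i]}\big)^{-1}\oplus0\Big]U^\dagger .
\]

\begin{lemma}\label{lem:score}
For invertible states $\rho,\sigma,\xi$ and every outcome $Y$,
\begin{gather}
\log\frac{q_\xi(Y)}{q_\sigma(Y)}\ge\lambda_NB(\sigma,\xi)-\Tr\big[(G_\xi(Y)-hI)(\sigma-\xi)\big],\label{eq:pointwise}\\
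\|G_\rho(Y)\|\le h\|\rho^{-1}\|,\qquad\|G_\xi(Y)-G_\rho(Y)\|\le h\|\xi^{-1}\|\,\|\rho^{-1}\|\,\|\xi-\rho\|,\label{eq:norms}
\end{gather}
where $\|\cdot\|$ is the operator norm. Moreover, $\E_\rho[G_\rho(Y)]=hI$.
\end{lemma}
\begin{proof}
By \eqref{eq:density} and the definition of $B$,
\[
\log\frac{q_\xi(Y)}{q_\sigma(Y)}=\sum_{i=1}^N(\lambda_i-\lambda_{i+1})B\big((U^\dagger\sigma U)_{[i]},(U^\dagger\xi U)_{[i]}\big)-\Tr\big[G_\xi(Y)(\sigma-\xi)\big].
\]
Dropping the nonnegative terms with $i<N$ and using $\Tr(\sigma-\xi)=0$ gives \eqref{eq:pointwise}.

The inverse of a principal block of $U^\dagger\xi U$ has norm at most $\|\xi^{-1}\|$, and $\sum_i(\lambda_i-\lambda_{i+1})=\lambda_1\le h$. Together with $X^{-1}-Z^{-1}=X^{-1}(Z-X)Z^{-1}$, this gives \eqref{eq:norms}.

Finally, $\sum_\lambda\int q_X(\lambda,U)\,\mathrm dU=(\Tr X)^h$ for all $X\succeq0$, and the integrand is a polynomial in $X$. Differentiating at $X=\rho$ in a Hermitian direction $Z$ gives $\E_\rho\Tr[G_\rho(Y)Z]=h\Tr Z$.
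\end{proof}

Let $\mathcal M$ be Keyl's measurement on $k$ systems, and let $\rho$ be invertible. Taking the expectation of \eqref{eq:pointwise} with $\xi=\rho$ and applying Lemma~\ref{lem:logdet} yields
\[
D_{\mathcal M}(\rho\|\sigma)\ge k\,\ell_k(\rho)B(\sigma,\rho)\ge\frac{\ell_k(\rho)}{p_1}\,kD(\rho\|\sigma).
\]
For singular $\rho$ we have $\ell_k(\rho)=0$, and the required bound is trivial.

\section{Proof of Theorem \ref{th:info}: Arbitrary Measurements}
\label{app:lr}
Fix $\eta\in(0,1/2)$ and a top unit eigenvector $e$ of $\rho$. Let $\Phi$ be the set of unit vectors $\phi$ with $|\langle\phi,e\rangle|^2\ge1-\eta$. It has measure $\eta^{N-1}$ under the uniform law on the sphere. Let $\omega$ be the uniform law on $\Phi$. For $0<\varepsilon\le1/N$, put $L=\log(1/\varepsilon)$ and
\[
\sigma_\phi=\varepsilon\,\phi\phi^\dagger+\frac{1-\varepsilon}{N-1}(I-\phi\phi^\dagger).
\]
For $\phi\in\Phi$ we have $p=\bra\phi\rho\ket\phi\ge(1-\eta)p_1$. By data processing,
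\begin{equation}\label{eq:matched}
D(\rho\|\sigma_\phi)\ge\kl(p,\varepsilon)\ge(1-\eta)p_1L-\log2 .
\end{equation}

We use the Remez inequality of Brudnyi and Ganzburg \cite{bg}. Let $K\subset\mathbb R^s$ be a convex body, let $E\subset K$ be measurable with relative volume $u>0$, and let $F$ be a real polynomial of degree at most $r$. Then
\begin{equation}\label{eq:remez}
\sup_K|F|\le(4s/u)^r\sup_E|F| .
\end{equation}

\begin{lemma}\label{lem:lr}
Let $\Pi\succeq0$ act on $h$ systems, let $\lambda$ be a diagram with $h$ boxes, and set $g(\sigma)=\Tr(\Pi P_\lambda\sigma^{\otimes h})$. If $g(\rho)>0$, then
\[
\int\Big[\log\frac{g(\rho)}{g(\sigma_\phi)}-\lambda_NL\Big]_+\omega(\mathrm d\phi)\le hA_\eta .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: extracting the determinant.} Let $\mu_i=\lambda_i-\lambda_N$, so that $\mu_N=0$ and $|\mu|=h-N\lambda_N$. Identify $\mathcal Q_\lambda$ with $\mathcal Q_\mu$ so that $\pi_\lambda(X)=(\det X)^{\lambda_N}\pi_\mu(X)$. With $\Omega=\Tr_{\mathcal P_\lambda}(P_\lambda\Pi P_\lambda)\succeq0$, we have
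\[
g(\sigma)=(\det\sigma)^{\lambda_N}\Tr[\Omega\,\pi_\mu(\sigma)].
\]
The matrix $\pi_\mu(X)$ is the restriction of $X^{\otimes|\mu|}$ to an invariant subspace. It is therefore homogeneous of degree $|\mu|$, it is monotone on positive semidefinite matrices, and it is an orthogonal projector whenever $X$ is. In particular, $0<g(\rho)\le\Tr\Omega$.

Put $f(\phi)=\Tr[\Omega\,\pi_\mu(I-\phi\phi^\dagger)]\ge0$. Since $\sigma_\phi\succeq(I-\phi\phi^\dagger)/N$ and $\det\sigma_\phi\ge\varepsilon N^{1-N}$,
\begin{equation}\label{eq:gsigma}
g(\sigma_\phi)\ge\varepsilon^{\lambda_N}N^{-h}f(\phi).
\end{equation}

\emph{Step 2: $f$ is large somewhere.} The projector $\pi_\mu(I-\phi\phi^\dagger)$ is nonzero. Indeed, its rank does not depend on $\phi$, and when $\phi$ is the last basis vector it fixes $v_\mu$, because $\mu_N=0$. Its average over the sphere commutes with all $\pi_\mu(U)$. By Schur's lemma this average is a multiple of $I$, and its trace is at least one. Since $\dim\mathcal Q_\mu\le N^h$, we get $f_{\max}:=\max_\phi f(\phi)\ge N^{-h}\Tr\Omega$. With \eqref{eq:gsigma}, this gives
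\begin{equation}\label{eq:W}
\log\frac{g(\rho)}{g(\sigma_\phi)}-\lambda_NL\le2h\log N+2hW(\phi),\qquad W(\phi)=\frac1{2h}\log\frac{f_{\max}}{f(\phi)}\ge0 .
\end{equation}

\emph{Step 3: $f$ is rarely small.} The function $F(z)=\Tr[\Omega\,\pi_\mu(|z|^2I-zz^\dagger)]$ is a nonnegative homogeneous polynomial of degree $2|\mu|\le2h$ on $\mathbb C^N=\mathbb R^{2N}$. It equals $f$ on the unit sphere. For $x\ge0$, apply \eqref{eq:remez} to the unit ball and to
\[
E=\{t\phi:\ 0<t\le1,\ |\phi|=1,\ W(\phi)\ge x\}.
\]
The relative volume $u$ of $E$ is the uniform measure of $\{W\ge x\}$ on the sphere, and $\sup_EF\le e^{-2hx}f_{\max}$. Hence $u\le8Ne^{-x}$, and so
\[
\omega(W\ge x)\le\min\{1,\,8N\eta^{1-N}e^{-x}\}.
\]
Integrating over $x$ gives $\int W\,\mathrm d\omega\le1+\log(8N\eta^{1-N})$. The claim now follows from \eqref{eq:W}.
\end{proof}

Any POVM $\mathcal M$ on $h$ systems has an operator density $\Pi_y$ with respect to the finite measure $\Tr\mathcal M(\mathrm dy)$. Its \emph{refinement} first measures $\{P_\lambda\}$ and then $\mathcal M$. Since $P_\lambda$ commutes with $\sigma^{\otimes h}$, the outcome $(\lambda,y)$ has density $\Tr(\Pi_yP_\lambda\sigma^{\otimes h})$. The marginal law of $y$ is unchanged, and that of $\lambda$ is $\Tr(P_\lambda\sigma^{\otimes h})$.

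Take $h=k$. Data processing, Lemma~\ref{lem:lr} and Tonelli's theorem give
\[
\int D_{\mathcal M}(\rho\|\sigma_\phi)\,\omega(\mathrm d\phi)\le k\big(\ell_k(\rho)L+A_\eta\big).
\]
By \eqref{eq:matched}, for large $L$ the infimum in Theorem~\ref{th:info} is at most
\[
\frac{\ell_k(\rho)L+A_\eta}{(1-\eta)p_1L-\log2}.
\]
Letting $L\to\infty$ and then $\eta\to0$ completes the proof.\qed

\section{Proof of Theorem \ref{th:upper}}
\label{app:upper}
\emph{False alarms.} Fix $\sigma\in\Sz$. The statistic $\sum_{j\le b}E^{j:b}$ is at most
\[
R^b=\sum_iw_i\sum_{j=1}^b\prod_{l=j}^b\frac{q_{\xi_i}(Y^l)}{q_\sigma(Y^l)},
\]
and $R^b-b$ is a supermartingale under $\Pb_\sigma$ with $R^0=0$. Let $T'=T/h$. Optional stopping gives, for every $b$,
\[
\alpha^{-1}\Pb_\sigma[T'\le b]\le\E_\sigma[R^{T'\wedge b}]\le\E_\sigma[T'\wedge b].
\]
The right side is at most $b$, which proves \eqref{eq:pfa}. If $T'$ is almost surely finite, letting $b\to\infty$ proves \eqref{eq:arl}. Otherwise \eqref{eq:arl} is trivial.

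\emph{Delay.} Write $\ell_k=\ell_k(\rho)>0$, so that $\rho$ is invertible, and fix $0<r<\ell_kJ(\rho)/p_1$. Since $\Sz$ is convex and contains an invertible state, its invertible states are dense in it. The infimum in \eqref{eq:detector} may therefore be restricted to them.

Let $B_0(\xi)$ be the infimum of $B(\sigma,\xi)$ over invertible $\sigma\in\Sz$. It is finite, and $B_0(\rho)\ge J(\rho)/p_1$ by Lemma~\ref{lem:logdet}. It is continuous at $\rho$, because for all invertible states $\sigma$,
\[
|B(\sigma,\xi)-B(\sigma,\rho)|\le\|\xi^{-1}-\rho^{-1}\|+|\log\det\xi-\log\det\rho| .
\]
Using \eqref{eq:norms}, we can thus choose $\delta>0$ and $\xi=\xi_i$ near $\rho$ such that
\[
B_0(\xi)(\ell_k-2\delta)-4\delta\ge r,\qquad\|G_\xi(Y)-G_\rho(Y)\|\le\delta h\quad\text{for all $h$ and $Y$.}
\]
Take $\alpha$ small enough that $\ell_h\ge\ell_k-\delta$.

Let $j$ be the first block that starts at or after time $\nu$. The outcomes $Y^j,Y^{j+1},\dots$ are i.i.d.\ with density $q_\rho$ and are independent of $H^{\nu-1}$. The variable $\lambda_N/h$ and the entries of $G_\rho/h$ are bounded uniformly in $h$. By Hoeffding's inequality and Lemma~\ref{lem:score}, there are constants $c_1,c_2>0$, independent of $h$ and $b$, such that with probability at least $1-c_1e^{-c_2b}$,
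\[
\sum_{l=j}^{j+b-1}\lambda_N^l\ge bh(\ell_k-2\delta),\qquad\Big\|\sum_{l=j}^{j+b-1}\big(G_\rho(Y^l)-hI\big)\Big\|\le bh\delta .
\]
On this event, summing \eqref{eq:pointwise} and using $\|\sigma-\xi\|_1\le2$ gives
\[
\log E^{j:j+b-1}\ge\log w_i+bh\big(B_0(\xi)(\ell_k-2\delta)-4\delta\big)\ge\log w_i+bhr .
\]
So for each $b\ge\lceil\log(1/(\alpha w_i))/(hr)\rceil$, the alarm has been raised by the end of block $j+b-1$, except with probability $c_1e^{-c_2b}$. Summing these tail probabilities, and adding the fewer than $h$ steps between $\nu$ and the start of block $j$, we obtain
\[
\tau^*(\rho)\le\frac{\log(1/(\alpha w_i))}{r}+\Big(2+\frac{c_1}{1-e^{-c_2}}\Big)h .
\]
Since $h=o(\log(1/\alpha))$, letting $\alpha\to0$ and then $r\to\ell_kJ(\rho)/p_1$ completes the proof.\qed

\section{Proof of Theorem \ref{th:lower}}
\label{app:lower}
\begin{lemma}\label{lem:test}
For an admissible scheme, a state $\sigma\in\Sz$ and an integer $m\ge1$, there is a function $\psi$ of $H^m$ with values in $[0,1]$ such that
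\[
\E_\sigma[\psi]\le m\alpha,\qquad\E_\rho[\psi]\ge1-\tau^*(\rho)/m .
\]
\end{lemma}
\begin{proof}
Under \eqref{eq:pfa}, let $\psi$ be the indicator of $\{T\le m\}$, and apply Markov's inequality with $\nu=1$.

Now let the device be stationary with blocks of length $h$, and assume \eqref{eq:arl}. If $m\alpha\ge1$, take $\psi=1$. If $m<h$, take $\psi=0$, which works because $\tau^*(\rho)\ge h$. Otherwise let $s=h\lfloor m/h\rfloor$. There is a $j\ge0$ with $\Pb_\sigma[T>js]>0$ and
\[
\Pb_\sigma[T\le(j+1)s\mid T>js]\le m\alpha .
\]
Indeed, if there were none, then
\[
\E_\sigma[T]\le s\sum_{j\ge0}\Pb_\sigma[T>js]<s\sum_{j\ge0}(1-m\alpha)^j\le1/\alpha .
\]
Given $H^m$, draw an independent history of length $js$ from $\Pb_\sigma[\,\cdot\mid T>js]$ and append $H^m$ to it. Let $\psi$ be the probability that the detector stops in the appended part. By stationarity, $\E_\sigma[\psi]\le m\alpha$. Alarms occur only at ends of blocks, so with $\nu=js+1$,
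\[
\E_\rho[1-\psi]=\Pb_{\sigma,\nu,\rho}[T-\nu+1>m\mid T\ge\nu]\le\tau^*(\rho)/m .\qedhere
\]
\end{proof}

We keep the notation of Appendix~\ref{app:lr}, now with $L\ge A_\eta/\eta^2$. Then $\varepsilon<1/(2N)\le p$ for all $\phi\in\Phi$. For $O=\ket\phi\bra\phi-\varepsilon I$, the invertible state $\sigma_\phi$ lies in $\Sz$ and $\rho$ does not. Since $A_\eta\ge N\log2$ and $p_1\ge1/N$, we have $\eta p_1L\ge\log 2$, so \eqref{eq:matched} gives
\begin{equation}\label{eq:kl}
\kl(p,\varepsilon)\ge(1-2\eta)p_1L .
\end{equation}
Let $\alpha\to0$ along a fixed sequence, write $\ell_k=\ell_k(\rho)$, and set
\[
m=\Big\lfloor\frac{(1-\eta)\log(1/\alpha)}{(\ell_k+2\eta)L}\Big\rfloor .
\]

\emph{Step 1: refining the history.} If $k<\infty$, replace the POVM on each of the first $\lfloor m/k\rfloor$ blocks by its refinement, with the device ignoring the additional labels. If $k=\infty$, regard $H^m$ as the outcome of one POVM on a block of $m$ systems, and refine it. In both cases the law of $H^m$ is unchanged when all systems are in the same state.

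Let $\Lambda$ be the sum of the last rows of the observed diagrams. For finite $k$ these diagrams are i.i.d.\ under $\rho$, whichever POVMs the device selects. The law of large numbers for $k<\infty$, and \cite{kw} for $k=\infty$, give
\begin{equation}\label{eq:lln}
\Pb_\rho[\Lambda>(\ell_k+\eta)m]\to0 .
\end{equation}
Let $Z_\phi$ be the log-likelihood ratio of $\rho$ against $\sigma_\phi$ for the refined history. It is a sum over blocks of terms $\log(g(\rho)/g(\sigma_\phi))$, with $g$ as in Lemma~\ref{lem:lr}. For a fixed history, the functions $g$ do not depend on $\phi$, because the device is universal. Hence, for $\Pb_\rho$-almost every history,
\[
V_\phi:=[Z_\phi-\Lambda L]_+\quad\text{satisfies}\quad\int V_\phi\,\omega(\mathrm d\phi)\le mA_\eta .
\]

\emph{Step 2: choosing the observable.} By Tonelli's theorem and Fatou's lemma,
\[
\int\liminf_{\alpha}\frac{\E_\rho[V_\phi]}m\,\omega(\mathrm d\phi)\le A_\eta .
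\]
So there are a vector $\phi\in\Phi$ and a subsequence along which $\E_\rho[V_\phi]\le(A_\eta+o(1))m$. Neither depends on the detector. Along this subsequence, Markov's inequality gives $\Pb_\rho[V_\phi>\eta mL]\le\eta+o(1)$. Together with \eqref{eq:lln}, and with $z=(\ell_k+2\eta)mL$, this yields
\[
\Pb_\rho[Z_\phi>z]\le\eta+o(1).
\]

\emph{Step 3: change of measure.} Take $\psi$ from Lemma~\ref{lem:test} with $\sigma=\sigma_\phi$. Since $e^z\le\alpha^{\eta-1}$,
\[
1-\frac{\tau^*(\rho)}m\le\E_\rho[\psi]\le\Pb_\rho[Z_\phi>z]+e^z\,\E_{\sigma_\phi}[\psi]\le\eta+o(1)+m\alpha^\eta .
\]
The last term tends to zero. Therefore
\[
\limsup_{\alpha\to0^+}\frac{\tau^*(\rho)}{\log(1/\alpha)}\ge\frac{(1-\eta)^2}{(\ell_k+2\eta)L}\ge\frac{(1-2\eta)^2p_1}{(\ell_k+2\eta)\kl(p,\varepsilon)},
\]
where the last step uses \eqref{eq:kl} and $(1-\eta)^2\ge1-2\eta$.\qed

\section{Proof of Corollary \ref{cor:blocks}}
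\label{app:blocks}
The finiteness criterion follows from Corollary~\ref{cor:cost} and the criterion for $\ell_k(\rho)>0$. Every device with finite blocks is also a device with $k=\infty$, so $C_k(\rho)\ge C_\infty(\rho)=\kappa$.

The diagram $\lambda$ is distributed as the RSK shape of a word of $k$ independent letters with law $(p_1,\dots,p_N)$ \cite[Fact 1.15]{ow2}. By Greene's theorem \cite{greene}, the number of boxes in its first $j$ columns is the largest total length of $j$ disjoint strictly decreasing subsequences. Taking $j=\lambda_N$ shows that the word contains at least $\lambda_N$ copies of the subsequence $N,N-1,\dots,1$. Counting such subsequences gives
\[
\E_\rho[\lambda_N]\le\binom kN\det\rho\le\Big(\frac{ek}N\Big)^NN^{-N}.
\]
Since $kp_1\ge1$ for $k\ge N$, this proves \eqref{eq:short}.

By \cite[Theorem 1.4]{ow2}, $\E_\rho[\lambda_N]\ge kp_N-2\sqrt{kNp_N}$, which proves \eqref{eq:long}. The final statement follows from these two bounds and $p_N\ge1/(\kappa N)$.\qed

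\end{document}
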